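# Empirical processes of long-memory sequences without entropy conditions

Claude

*Autonomous unpublished manuscript*

Expansions of the function-indexed empirical process of a one-sided linear sequence of infinite order are studied. The innovations have at least four moments and a polynomially decaying characteristic function. The index class need only be pointwise measurable, with a polynomial envelope matched to the moments. The mean square supremum of the remainder is bounded, up to a constant, by that of the empirical process of an independent sample plus an explicit sum of powers of the covariances. This bound has the exact order if the innovations have a bounded density and the class contains the indicators of half-lines. If $p\ge1$ and the $(p+1)$th powers of the covariances are absolutely summable, the remainder of order $p$ obeys a uniform central limit theorem whenever the class is Donsker for independent sampling. For bounded innovation densities the converse holds too. Under our assumptions on the innovations, this settles a boundary problem and a conjecture of Wu (2003).

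*Keywords:* Donsker class; linear process; long-range dependence; reduction principle; soft local time.

## 1. Introduction

A standard model for long-range dependence is the linear process $X_t=\sum_{i\ge0}a_i\varepsilon_{t-i}$, where the $\varepsilon_i$ are independent and identically distributed (i.i.d.) with mean 0 and variance 1, and $\sum a_i^2<\infty$. Many statistics of such a process are analysed through an expansion of $\sum_{t=1}^nK(X_t)$. With $K_\infty(x)=\mathrm EK(X_0+x)$, the remainder of order $p$ is

$$S_n(K;p)=\sum_{t=1}^n\Big[K(X_t)-\sum_{j=0}^pK_\infty^{(j)}(0)U_{t,j}\Big],\qquad U_{t,j}=\sum_{0\le i_1<\dots<i_j}\prod_{l=1}^ja_{i_l}\varepsilon_{t-i_l},$$

where $U_{t,0}=1$. We ask how large it is uniformly over a class $\mathcal K$, and over which classes it is asymptotically Gaussian.

Dehling and Taqqu (1989) proved a uniform reduction principle for indicators in the Gaussian case. Ho and Hsing (1996, 1997) obtained expansions of all orders for linear processes. Wu (2003) bounded $\mathrm E\sup_K|S_n(K;p)|^2$ over a weighted Sobolev ball by a quantity $\Xi_{n,p}$ built from the $|a_i|$. His bound for indicators has an additional term $n\log^2n$. For $a_i=i^{-\beta}\ell(i)$ he asked for a characterization on the boundaries $(p+1)(2\beta-1)=1$, $p\ge1$. He also conjectured a non-degenerate Gaussian limit for piecewise differentiable functions of high power rank. Wu (2004) obtained the Gaussian limit for a Sobolev class when $(p+1)(2\beta-1)>1$. Weighted indicators were studied further by Beutner *et al.* (2012) and Beutner and Zähle (2014).

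The results that we know for abstract classes rest on bracketing or related entropy conditions. See Arcones (1994) and Buchsteiner (2018) for Gaussian sequences, and Dedecker and Louhichi (2002) and Phandoidaen and Richter (2022) for weakly dependent ones. For a single function, central limit theorems under summability of a power of the covariances go back to Breuer and Major (1983) for Gaussian sequences, and to Giraitis (1985) for certain entire functions of linear processes.

We compare $S_n(\cdot\,;p)$ directly with the empirical process of an i.i.d. sample. Under the moment, smoothness and envelope assumptions of Section 2, the size of the class enters only through that process, and the dependence enters the rate only through the covariances. Moment bounds and Donsker theorems for independent data therefore carry over, however they were proved. Neither regular variation nor a rate of decay is required of the coefficients.

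The splitting into a martingale and a smooth part is that of Wu and Mielniczuk (2002) and Wu (2003). We embed the martingale in a Poisson process by the soft local times of Popov and Teixeira (2015). That construction was used by de Bernardini *et al.* (2018) to compare Markov chains with i.i.d. sequences. The smooth part is handled by a higher-order Efron–Stein identity; see Bobkov *et al.* (2019) and Bousquet and Houdré (2019).

Section 2 states the results, Section 3 applies them to M-estimators, and Section 4 contains the proofs.

## 2. Main results

Write $\langle x\rangle=1+|x|$. As in Wu (2003), we assume throughout that $a_0=1$ and that infinitely many $a_i$ are non-zero.

**Assumption 1.** *For some $\lambda\ge4$ and $\delta>0$, $\mathrm E|\varepsilon_0|^\lambda<\infty$ and $|\mathrm Ee^{\mathrm iu\varepsilon_0}|=O(\langle u\rangle^{-\delta})$.*

**Assumption 2.** *The class $\mathcal K$ consists of Borel functions with $|K(x)|\le\langle x\rangle^b$, where $0\le b<(\lambda-1)/2$. It is pointwise measurable: every member is the pointwise limit of a sequence from a fixed countable subclass.*

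Let $P$ be the law of $X_0$ and write $PK=\mathrm EK(X_0)$. By Lemma 1 below, $P$ has a smooth density $f$ and $K_\infty$ is smooth. Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$, and put

$$S_n^\circ(K)=\sum_{i=1}^n[K(Z_i)-PK],\qquad |z|_{\mathcal K}=\sup_{K\in\mathcal K}|z(K)|.$$

The class is *$P$-Donsker* if $n^{-1/2}S_n^\circ$ converges weakly in $\ell^\infty(\mathcal K)$ to a tight limit. With $r(k)=\mathrm EX_0X_k$, define

$$V_{n,j}=\sum_{s,t=1}^nr(s-t)^j,\qquad \Delta_{n,p}=V_{n,p+1}+V_{n,p+2}.$$

Every $V_{n,j}$ is non-negative by Schur's product theorem. One of $p+1$ and $p+2$ is even, and $r(k)\to0$, so $n\le\Delta_{n,p}=o(n^2)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $p\ge0$. There is a constant $C$, independent of $n$ and $\mathcal K$, with the following properties.*

(i) *We have*
$$\mathrm E|S_n(\cdot\,;p)|_{\mathcal K}^2\le C\big(\mathrm E|S_n^\circ|_{\mathcal K}^2+\Delta_{n,p}\big).$$

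(ii) *If $\varepsilon_0$ has a bounded density, then*
$$\mathrm E|S_n^\circ|_{\mathcal K}^2\le C\big(\mathrm E|S_n(\cdot\,;p)|_{\mathcal K}^2+\Delta_{n,p}\big).$$

(iii) *Suppose that $\mathcal K$ contains all indicators $\mathbf 1_{(-\infty,y]}$, or all absolutely continuous $K$ with $K(0)=0$, $|K|\le1$ and $\int K'^2\le1$. Then*
$$\Delta_{n,p}\le C\,\mathrm E|S_n(\cdot\,;p)|_{\mathcal K}^2.$$

*Under the hypotheses of both* (ii) *and* (iii), *therefore,*

$$\mathrm E|S_n(\cdot\,;p)|_{\mathcal K}^2\asymp \mathrm E|S_n^\circ|_{\mathcal K}^2+V_{n,p+1}+V_{n,p+2}.\tag{1}$$

We recall Wu's classes. For $\gamma\ge0$, $\mathcal K(\gamma)$ consists of the functions $\int_0^xg(y)\,\mathrm dy$ with $\int g^2\langle y\rangle^{-\gamma}\mathrm dy\le1$. A member of $\mathcal K(\gamma;I)$ agrees, on each of $I+1$ consecutive intervals $[y_{i-1},y_i)$ covering $\mathbb R$, with some $K_i\in\mathcal K(\gamma)$ satisfying $|K_i(x)|\le\langle x\rangle^{\gamma/2}$.

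**Corollary 1.** *Let Assumption 1 hold with $\lambda>\gamma+2$. Then each of*

$$\mathrm E|S_n(\cdot\,;p)|^2_{\mathcal K(\gamma)},\qquad \mathrm E|S_n(\cdot\,;p)|^2_{\mathcal K(\gamma;I)},\qquad \mathrm E\sup_y\langle y\rangle^\gamma|S_n(\mathbf 1_{(-\infty,y]};p)|^2$$

*has exact order $\Delta_{n,p}$.*

For the limit theorem we use the condition

$$p\ge1\ \text{ and }\ \sum_k|r(k)|^{p+1}<\infty,\qquad\text{or}\qquad p=0\ \text{ and }\ \sum_i|a_i|<\infty.\tag{2}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

(i) *If* (2) *holds and $\mathcal K$ is $P$-Donsker, then*
$$n^{-1/2}S_n(\cdot\,;p)\Rightarrow W\quad\text{in }\ell^\infty(\mathcal K),\tag{3}$$
*where $W$ is a tight centred Gaussian process whose covariances are the limits of those of the left-hand side.*

(ii) *If* (2) *holds, $\varepsilon_0$ has a bounded density and $n^{-1/2}S_n(\cdot\,;p)$ has a tight weak limit in $\ell^\infty(\mathcal K)$, then $\mathcal K$ is $P$-Donsker.*

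(iii) *If $p$ is odd and $S_n(K;p)=O_P(\sqrt n)$ for some $K\in\mathcal K$ with $K_\infty^{(p+1)}(0)\ne0$, then* (2) *holds.*

In the next two corollaries $a_i=i^{-\beta}\ell(i)$ for $i\ge1$, where $\frac12<\beta<1$ and $\ell$ is positive and slowly varying. Put $c_\beta=\int_0^\infty(x+x^2)^{-\beta}\mathrm dx$.

**Corollary 2.** *Let Assumptions 1 and 2 hold and let $\mathcal K$ be $P$-Donsker. Put $j=p+1$ and $L_n=\sum_{k=1}^n\ell^{2j}(k)/k$.*

(i) *If $j(2\beta-1)>1$, or if $j(2\beta-1)=1$ and $L_n$ is bounded, then* (3) *holds.*

(ii) *If $j(2\beta-1)=1$ and $L_n\to\infty$, then, with $Z$ standard normal,*
$$(nL_n)^{-1/2}S_n(\cdot\,;p)\Rightarrow(2c_\beta^j/j!)^{1/2}\{K_\infty^{(j)}(0),\ K\in\mathcal K\}\,Z.$$

(iii) *If $j(2\beta-1)<1$, then*
$$(j!/V_{n,j})^{1/2}S_n(\cdot\,;p)\Rightarrow\{K_\infty^{(j)}(0),\ K\in\mathcal K\}\,Z_{j,\beta},$$
*where $Z_{j,\beta}$ is the value at time 1 of the standard Hermite process of order $j$ and index $1-j(\beta-\frac12)$.*

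Parts (i) and (ii) cover the whole boundary. There Wu (2003) treated indicators under the stronger condition $\sum\ell^j(k)/k<\infty$. For polynomial forms, a critical limit of the type in (ii) was proved by Bai and Taqqu (2016) when $\ell$ has a positive limit. The next result confirms Wu's conjecture under Assumption 1.

**Corollary 3.** *Let Assumption 1 hold with $\lambda>\gamma+2$, let $p(2\beta-1)>1$, and let*
$$\mathcal K_p=\{K\in\mathcal K(\gamma;I):K_\infty^{(i)}(0)=0,\ 1\le i<p\}.$$
*Then $n^{-1/2}\sum_{t=1}^n[K(X_t)-PK]$ converges weakly in $\ell^\infty(\mathcal K_p)$ to a tight Gaussian process whose variables span an infinite-dimensional space.*

**Remark 1.** Wu's bound depends only on the $|a_i|$, and its definition gives

$$\Xi_{n,p}\ge n\Big[\sum_{k=1}^n|a_{k-1}|\Big(\sum_{i\ge k}a_i^2\Big)^{p/2}\Big]^2.$$

His Theorem 1 and our Corollary 1, applied with Gaussian innovations, show that $\Delta_{n,p}=O(\Xi_{n,p})$ for every coefficient sequence.

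The gap can be nearly a factor $n$. Let $a_i=\pm i^{-1/2}/\log(i+1)$, $i\ge1$, with independent fair signs. For $k\ge1$ the mean of $r(k)^2$ over the signs is $\sum_ia_i^2a_{i+k}^2$, which is summable in $k$. For almost every choice of signs and all $p\ge1$, therefore,

$$\Delta_{n,p}\asymp n,\qquad\text{whereas}\qquad \Xi_{n,p}\ge cn^2(\log n)^{-p-2}\quad(n\ge2).$$

**Remark 2.** The condition on the characteristic function is that of Giraitis and Surgailis (1999). It holds if $\varepsilon_0$ has a density with bounded variation or with a square integrable derivative, and it allows some singular laws. Wu (2003) assumes instead that the density of $\sum_{i<\kappa}a_i\varepsilon_{-i}$ is smooth for some $\kappa$. His condition implies ours when $\kappa=1$ and at least one derivative is assumed, but in general it can be weaker. We use the decay only through Lemma 1. His moment condition corresponds to $\lambda=4+\gamma$, which is more than Corollary 1 needs.

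## 3. *M*-estimators

Theorem 4 of Wu (2003) gives non-central limits for M-estimators. Theorem 2 supplies the root-$n$ counterpart, with the same requirement on the class of scores as for independent data. Let $\Psi_\vartheta:\mathbb R\to\mathbb R^d$ be indexed by $\vartheta$ in a neighbourhood of $\vartheta_0\in\mathbb R^d$.

**Assumption 3.** *The coordinates of the $\Psi_\vartheta$ form a $P$-Donsker class satisfying Assumption 2. For a non-singular matrix $\Sigma$, as $\vartheta\to\vartheta_0$,*

$$P|\Psi_\vartheta-\Psi_{\vartheta_0}|^2\to0,\qquad P\Psi_\vartheta=\Sigma(\vartheta-\vartheta_0)+o(|\vartheta-\vartheta_0|),$$

*and $\int\Psi_\vartheta f^{(j)}=O(|\vartheta-\vartheta_0|)$ for $1\le j\le p$.*

**Theorem 3.** *Let Assumptions 1 and 3 and condition* (2) *hold. If $\vartheta_n\to\vartheta_0$ in probability and $\sum_{t=1}^n\Psi_{\vartheta_n}(X_t)=o_P(\sqrt n)$, then*
$$\sqrt n(\vartheta_n-\vartheta_0)\Rightarrow-\Sigma^{-1}W(\Psi_{\vartheta_0}).$$

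The first $p$ coefficients of the score have to vanish only at $\vartheta_0$. As an example, let the innovations be symmetric, let $\sum r(k)^2<\infty$, and take $p=1$ and $\Psi_\vartheta(x)=\mathbf 1(|x|\le\vartheta)-\frac12$. The sample median of the $|X_t|$ is then asymptotically normal at rate $\sqrt n$, provided $f(\vartheta_0)>0$.

## 4. Proofs

Assumption 1 is in force throughout. We write $\|\cdot\|_q$ for the $L^q$ norm of a real or Hilbert-valued random variable, and $\|\cdot\|=\|\cdot\|_2$. Put $a_i=0$ for $i<0$. Sums over $s,t$ run from 1 to $n$ unless indicated otherwise. Let $\Delta=\Delta_{n,p}$ and $T_{n,j}=\sum_tU_{t,j}$, and let $m$ be the even member of $\{p+1,p+2\}$. Finally, $\mathbb H=L^2(\langle x\rangle^\lambda\mathrm dx)$, and $f_\kappa$ is the density of $\sum_{i<\kappa}a_i\varepsilon_{-i}$.

Part (ii) of the first lemma is in the spirit of Bobkov (2019).

**Lemma 1.** (i) *For every $N$ there is a $\kappa$ such that $f_\kappa^{(j)}$, $0\le j\le N$, are bounded, continuous and in $\mathbb H$. The same is true of $f^{(j)}$ for all $j$.*

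(ii) *The functions $\rho_j=f^{(j)}/f$ satisfy $P|\rho_j|^q<\infty$ for all $j,q\ge1$.*

**Proof.** (i) Let $\mu=\lceil\lambda/2\rceil$. Consider a weighted sum of $L$ innovations with non-zero weights. Its characteristic function and the first $\mu$ derivatives are $O(\langle u\rangle^{-\delta(L-\mu)})$, since at least $L-\mu$ factors remain undifferentiated. Take $\delta(L-\mu)\ge N+2$ and apply Fourier inversion and Plancherel's theorem. For $f$, convolve with the law of the remaining terms and use

$$|h(\cdot-y)|_{\mathbb H}\le\langle y\rangle^{\lambda/2}|h|_{\mathbb H}.\tag{4}$$

(ii) Choose $k>2q$ disjoint finite blocks of terms of $X_0$ whose sums $\xi_1,\dots,\xi_k$ have $C^1$ densities $h_i$, with $h_i$ and $h_i'$ bounded. Put $\xi=\sum\xi_i$ and $w=\sum h_i(\xi_i)$. Since $\xi_i$ has finite variance,

$$\Pr(h_i(\xi_i)\le\theta)\le\theta^{1/2}\int h_i^{1/2}\le C\theta^{1/2}.$$

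Hence $\Pr(w\le\theta)\le C\theta^{k/2}$ and $1/w\in L^q$. For $\varphi\in C_c^\infty$ and $\theta>0$, integration by parts in each $\xi_i$ gives

$$\mathrm E\Big[\varphi'(\xi)\frac{w}{w+\theta}\Big]=-\mathrm E\Big[\varphi(\xi)\sum_i\frac{h_i'(\xi_i)}{w+\theta}\Big(2-\frac{h_i(\xi_i)}{w+\theta}\Big)\Big].$$

Letting $\theta\downarrow0$, we get $\mathrm E\varphi'(\xi)=\mathrm E[\varphi(\xi)\Upsilon]$, where $|\Upsilon|\le C/w$ and $\Upsilon$ depends only on these blocks. Apply this identity conditionally to $j$ disjoint groups of blocks. The result is $\mathrm E\varphi^{(j)}(X_0)=\mathrm E[\varphi(X_0)\Upsilon_1\cdots\Upsilon_j]$ with independent $\Upsilon_i\in L^q$. Thus $\rho_j(X_0)=(-1)^j\mathrm E[\Upsilon_1\cdots\Upsilon_j\mid X_0]\in L^q$. □

Translations are strongly continuous on $\mathbb H$, so $y\mapsto f(\cdot-y)$ is a smooth $\mathbb H$-valued map. If $|K|\le C\langle x\rangle^b$, then $h\mapsto\int Kh$ is bounded on $\mathbb H$. Therefore

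$$K_\infty^{(j)}(0)=(-1)^j\int Kf^{(j)}.\tag{5}$$

By (5) and dominated convergence, the suprema over $\mathcal K$ below may be taken over its countable subclass.

We next recall the Hoeffding decomposition. Let $\mathrm E_k$ integrate out $\varepsilon_k$. For finite $J\subset\mathbb Z$ put

$$D_J=\prod_{k\in J}(1-\mathrm E_k),\qquad \pi_J\xi=\mathrm E[D_J\xi\mid\varepsilon_k,\,k\in J],\qquad \pi_j=\sum_{|J|=j}\pi_J.$$

The $\pi_J$ are mutually orthogonal projections which sum to the identity, and $D_J=\sum_{J'\supset J}\pi_{J'}$. Hence

$$\sum_{|J|=j}\|D_J\xi\|^2=\sum_{i\ge j}\binom ij\|\pi_i\xi\|^2.\tag{6}$$

Write $\varepsilon_J=\prod_{k\in J}\varepsilon_k$, $a_{t,J}=\prod_{k\in J}a_{t-k}$ and $\omega_{t,J}=|a_{t,J}|\sum_{k\in J}|a_{t-k}|$. Then $U_{t,j}=\sum_{|J|=j}a_{t,J}\varepsilon_J$. Since $\sum_t(\sum_{k\in J}|a_{t-k}|)^2\le j^2r(0)$, Cauchy's inequality in $t$ gives, for $L\ge0$,

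$$\sum_{|J|=j}\Big(\sum_t\omega_{t,J}\mathbf 1(t-\min J\ge L)\Big)^2\le C_j\,n\sum_{i\ge L}a_i^2.\tag{7}$$

For $L=0$ the indicator may be dropped. Expanding $r(s-t)^j$ and separating the terms with a repeated index, we also obtain

$$|j!\,\mathrm EU_{s,j}U_{t,j}-r(s-t)^j|\le C_j\sum_ka_{s-k}^2a_{t-k}^2,\qquad j!\,\|T_{n,j}\|^2=V_{n,j}+O(n).\tag{8}$$

**Lemma 2.** *Let $Y_t=\sum_kc_{t-k}\varepsilon_k$, where $|c_i|\le|a_i|$, have covariance function $\varrho$, and put $c_{t,J}=\prod_{k\in J}c_{t-k}$. Let $j\ge1$, and let $G$ be a $C^{j+1}$ map from $\mathbb R$ to a separable Hilbert space with $|G^{(i)}(x)|\le C\langle x\rangle^{\lambda/2}$ for $0\le i\le j+1$. Then*

$$\|\pi_JG(Y_t)-c_{t,J}\varepsilon_J\,\mathrm EG^{(j)}(Y_0)\|\le C\omega_{t,J}\qquad(|J|=j),\tag{9}$$

$$\sum_{i\ge j}\binom ij\Big\|\pi_i\sum_tG(Y_t)\Big\|^2\le C\Big(n+\sum_{s,t}|\varrho(s-t)|^j\Big).\tag{10}$$

**Proof.** Let $N_l(G)=\max_{i\le l}\sup_x\langle x\rangle^{-\lambda/2}|G^{(i)}(x)|$. Taylor's formula for $|z|\le1$ and the triangle inequality for $|z|>1$ give

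$$\begin{aligned}N_l(G(\cdot+z)-G)&\le C(|z|+|z|^{\lambda/2})N_{l+1}(G),\\ N_l(G(\cdot+z)-G-zG')&\le C(z^2+|z|^{\lambda/2})N_{l+2}(G).\end{aligned}\tag{11}$$

Fix $t$ and define $\mathcal L_kG(x)=G(x+c_{t-k}\varepsilon_k)-\mathrm E_kG(x+c_{t-k}\varepsilon_k)$. Since $\lambda/2\ge2$ and $\mathrm E\varepsilon_k=0$, (11) yields

$$\begin{aligned}N_l(\mathcal L_kG)&\le C|c_{t-k}|\langle\varepsilon_k\rangle^{\lambda/2}N_{l+1}(G),\\ N_l(\mathcal L_kG-c_{t-k}\varepsilon_kG')&\le Cc_{t-k}^2\langle\varepsilon_k\rangle^{\lambda/2}N_{l+2}(G).\end{aligned}$$

Put $Y_t^J=\sum_{k\notin J}c_{t-k}\varepsilon_k$. Then $D_JG(Y_t)=[(\prod_{k\in J}\mathcal L_k)G](Y_t^J)$. Replacing the $\mathcal L_k$ one at a time by $c_{t-k}\varepsilon_k\,\mathrm d/\mathrm dx$, we find

$$|D_JG(Y_t)-c_{t,J}\varepsilon_JG^{(j)}(Y_t^J)|\le C\omega_{t,J}\langle Y_t^J\rangle^{\lambda/2}\prod_{k\in J}\langle\varepsilon_k\rangle^{\lambda/2}.$$

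The random factors on the right are independent and bounded in $L^2$, by Rosenthal's inequality.

Let $(\varepsilon_k')$ be an independent copy of the innovations and put $\tilde Y_t^J=Y_t^J+\sum_{k\in J}c_{t-k}\varepsilon_k'$. The first line of (11), applied to $G^{(j)}$, now gives

$$\|D_JG(Y_t)-c_{t,J}\varepsilon_JG^{(j)}(\tilde Y_t^J)\|\le C\omega_{t,J}.\tag{12}$$

The process $(\tilde Y_t^J)_t$ has the law of $(Y_t)_t$ and is independent of $(\varepsilon_k)_{k\in J}$. Conditioning on these innovations proves (9). By (6), (7) and (12), the left-hand side of (10) is at most

$$Cn+2\sum_{|J|=j}\Big\|\sum_tc_{t,J}G^{(j)}(Y_t)\Big\|^2.$$

Extend the last sum from sets $J$ to all tuples in $\mathbb Z^j$. This adds non-negative terms and turns it into $\sum_{s,t}\varrho(s-t)^j\,\mathrm E(G^{(j)}(Y_s),G^{(j)}(Y_t))$, where $(\cdot,\cdot)$ is the inner product. These expectations are bounded, and (10) follows. □

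The next lemma is the invariance principle of Rotar' (1979) and Mossel *et al.* (2010), in the form that we need. Let $\zeta=(\zeta_k)_{k\in\mathbb Z}$ be i.i.d. vectors in $\mathbb R^d$ with centred orthonormal coordinates in $L^4$. A *form* is a square summable combination of non-constant monomials of bounded degree, each containing at most one coordinate of every $\zeta_k$. The *influence* of site $k$ is the sum of the squared coefficients of the monomials involving $\zeta_k$. Let $\iota(Q)$ be the largest influence.

**Lemma 3.** *If $q\ge2$ and $\zeta_0\in L^q$, then $\|Q\|_q\le C\|Q\|$ for every form $Q$. Let $l\in\{3,4\}$, and let $\zeta'$ be another such sequence, with the same mixed moments up to order $l-1$. Then, for $\psi\in C^l$,*

$$|\mathrm E\psi(Q(\zeta))-\mathrm E\psi(Q(\zeta'))|\le C\sup|\psi^{(l)}|\;\iota(Q)^{l/2-1}\|Q\|^2.$$

*The constants depend on $Q$ only through its degree.*

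**Proof.** By truncation it suffices to treat finite forms. Write $Q=\sum_k\zeta_k\cdot Q_k$, where $Q_k$ involves only earlier sites. Burkholder's and Minkowski's inequalities give $\|Q\|_q^2\le C\sum_k\|Q_k\|_q^2$. Induction on the degree proves the first claim, also when some $\zeta_k$ are replaced by independent $\zeta_k'$.

Now replace the sites one at a time and use Taylor's formula. The terms of order below $l$ have equal expectations. The remainder at site $k$ is at most $C\sup|\psi^{(l)}|$ times the influence of $k$ to the power $l/2$. The influences sum to at most $C\|Q\|^2$. □

Fix $\kappa$ as in Lemma 1 with $N=p+3$. Let $\nu=\kappa$; if $\varepsilon_0$ has a bounded density we also allow $\nu=1$. In either case $f_\nu$ is bounded and belongs to $\mathbb H$. The conditional density of $X_t$ given $(\varepsilon_k)_{k\le t-\nu}$ is

$$g_t=f_\nu\Big(\cdot-\sum_{i\ge\nu}a_i\varepsilon_{t-i}\Big).$$

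Let $\tau_t$ be i.i.d. standard exponential variables, independent of the innovations, and put

$$\Lambda_n=\sum_t\tau_tg_t,\qquad R_n=\Lambda_n-\sum_{j=0}^p(-1)^jf^{(j)}T_{n,j},\qquad M_n(K)=\sum_t\Big[K(X_t)-\tau_t\int Kg_t\Big].$$

By (5),

$$S_n(K;p)=M_n(K)+\int KR_n.\tag{13}$$

We have $\mathrm E\Lambda_n=nf$, and the derivatives of $f$ vanish almost everywhere on $\{f=0\}$. Hence, almost surely, $\Lambda_n$ and $R_n$ vanish almost everywhere on that set. Define

$$|K|_*^2=\int_{f>0}K^2(x)\,[f(x)+\langle x\rangle^{-\lambda}]\,\mathrm dx.$$

Then $|PK|\le|K|_*$ and $|\int KR_n|\le|K|_*|R_n|_{\mathbb H}$.

**Lemma 4.** *We have $\mathrm E|R_n|_{\mathbb H}^2\le C\Delta$. For every Borel $K$ bounded by a multiple of $\langle x\rangle^b$,*

$$\|S_n(K;p)\|\le C|K|_*\Delta^{1/2}.\tag{14}$$

**Proof.** Take $c_i=a_i\mathbf 1(i\ge\kappa)$ and $G(y)=f_\kappa(\cdot-y)\in\mathbb H$. By (4), Lemma 2 applies for $j\le p+2$, and $\mathrm EG^{(j)}(Y_0)=(-1)^jf^{(j)}$. Put $\Gamma=\sum_tG(Y_t)$, so that $\pi_0\Gamma=nf$.

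The variable $\tau_tg_t-G(Y_t)$ is centred given $(\varepsilon_k,\tau_k)_{k\le t-\kappa}$. Terms at distance at least $\kappa$ are thus orthogonal, and $\|\Lambda_n-\Gamma\|^2\le Cn$.

If $a_{t,J}\ne c_{t,J}$, then $a_{t,J}$ contains one of the finitely many non-zero $a_i$ with $i<\kappa$. Hence $|a_{t,J}-c_{t,J}|\le C\omega_{t,J}$. By (7) and (9),

$$\|\pi_j\Gamma-(-1)^jf^{(j)}T_{n,j}\|^2\le Cn,\qquad1\le j\le p+1.$$

The sequences $a$ and $c$ differ in finitely many places, so $\varrho-r\in\ell^2\subset\ell^m$. As $m$ is even, (10) gives $\sum_{i\ge m}\|\pi_i\Gamma\|^2\le CV_{n,m}$. If $m=p+2$, there remains $\|\pi_{p+1}\Gamma\|^2\le C(n+V_{n,p+1})$, by (8). This proves the first claim.

The summands of $M_n(K)$ are orthogonal at distance at least $\nu$, so $\|M_n(K)\|^2\le CnPK^2$. Now (14) follows from (13). □

The following lemma shows that little of the mass of $\Lambda_n$ lies outside the band between $nf/2$ and $3nf/2$.

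**Lemma 5.** *Let $\Omega_n=\int\langle x\rangle^b(|\Lambda_n-nf|-nf/2)_+\,\mathrm dx$. Then $\|\Omega_n\|\le C\Delta^{1/2}$ and $\mathrm E\Omega_n=o(\Delta^{1/2})$.*

**Proof.** Put $\alpha=1/(2p+2)$ and $u_j=T_{n,j}/n$. Then $\Omega_n\le\sum_{j=0}^pI_j$, where

$$I_0=\int_{f>0}\langle x\rangle^b(|R_n|-\alpha nf)_+\mathrm dx,\qquad I_j=n\int\langle x\rangle^b(|\rho_ju_j|-\alpha)_+\mathrm dP\quad(j\ge1).$$

Clearly $I_0\le C|R_n|_{\mathbb H}$. Let

$$w(\theta)^2=\int_{0<f\le\theta}\langle x\rangle^{2b-\lambda}\mathrm dx,$$

which tends to 0 as $\theta\downarrow0$. Splitting at $f=\theta$ gives

$$I_0\le w(\theta)|R_n|_{\mathbb H}+\frac{|R_n|_{\mathbb H}^2}{\alpha\theta n}.$$

Lemma 4 and $\Delta=o(n^2)$ prove both claims for $I_0$.

Let $j\ge1$, $q=2m$ and $\psi(y)=y^{2q}(1+y^2)^{1-q}$. For $y\ge0$ we have $(y-\alpha)_+\le C\min(y,y^q)$. Lemma 1(ii) therefore gives

$$I_j^2\le Cn^2\min(u_j^2,u_j^{2q})\le Cn^2\psi(u_j).$$

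The influence of site $k$ on $u_j$ is at most $C(n^{-1}\sum_t|a_{t-k}|)^2\le C/n$, and $\psi^{(4)}$ is bounded. Use Lemma 3 with $l=4$ to replace the innovations by two-point variables with the same first three moments. For those variables the first part of Lemma 3 applies with exponent $2q$. Hence

$$\mathrm E\psi(u_j)\le C\big(\|u_j\|^{2q}+\|u_j\|^2/n\big).$$

Put $v=V_{n,m}/n^2$, so that $1/n\le v\to0$. By (8) and Hölder's inequality, $\|u_j\|^2\le Cn^{-2}\sum_{s,t}|r(s-t)|\le Cv^{1/m}$. Thus $\mathrm EI_j^2\le C(n^2v^2+nv^{1/m})=o(\Delta)$. □

We come to the comparison with independent sampling. Write $\|z\|_{\mathcal G,q}=\|\,|z|_{\mathcal G}\|_q$.

**Lemma 6.** *Let $\mathcal G$ be a countable class of Borel functions bounded by $2\langle x\rangle^b$, let $q\in\{1,2\}$, and put*

$$B_{n,q}=\Delta^{1/2}\sup_{K\in\mathcal G}|K|_*+\|\Omega_n\|_q+(q-1)\sqrt n.$$

*Then, with $C$ independent of $n$ and $\mathcal G$,*

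$$\|S_n(\cdot\,;p)\|_{\mathcal G,q}\le C(\|S_n^\circ\|_{\mathcal G,q}+B_{n,q}).\tag{15}$$

*If $\nu=1$, then also*

$$\|S_n^\circ\|_{\mathcal G,q}\le C(\|S_n(\cdot\,;p)\|_{\mathcal G,q}+B_{n,q}).\tag{16}$$

**Proof.** By (13) and Lemma 4 we may replace $S_n(\cdot\,;p)$ by $M_n$. Let $\eta$ be a unit-rate Poisson process on $\mathbb R\times(0,\infty)$. For a region $D$ put

$$\tilde\eta(K;D)=\int_DK(x)\,[\eta(\mathrm dx,\mathrm dz)-\mathrm dx\,\mathrm dz].$$

With $\bar K(x)=\langle x\rangle^b$, we have the crude bound

$$|\tilde\eta(\cdot\,;D)|_{\mathcal G}\le2\tilde\eta(\bar K;D)+4\int_D\bar K(x)\,\mathrm dx\,\mathrm dz.\tag{17}$$

*Step 1: embedding.* We use the following result of Popov and Teixeira (2015, Section 4). Let $g$ be a probability density, and let $\tau$ be the least number such that the graph of $\tau g$ contains a point of $\eta$. That point is almost surely unique. Its abscissa $X$ has density $g$, and $\tau$ is standard exponential and independent of $X$. The other points, moved down by $\tau g$, form a unit-rate Poisson process independent of $(X,\tau)$.

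Let $t_1<\dots<t_N$ be a residue class modulo $\nu$ in $\{1,\dots,n\}$, and put $t_0=t_1-\nu$. Draw $(\varepsilon_k)_{k\le t_0}$ independently of $\eta$. At stage $i$ the density $g_{t_i}$ is known. Increase $\tau$ from 0 until the graph of $\sum_{l<i}\tau_{t_l}g_{t_l}+\tau g_{t_i}$ meets a new point of $\eta$. Call this value $\tau_{t_i}$ and the abscissa $X_{t_i}$. Then draw $\varepsilon_k$, $t_{i-1}<k\le t_i$, from their conditional law given $X_{t_i}$ and the earlier innovations, using an independent auxiliary variable.

By induction these variables have the correct joint law. Let

$$A=\Big\{(x,z):z\le\sum_{i=1}^N\tau_{t_i}g_{t_i}(x)\Big\}.$$

The contribution of the residue class to $M_n(K)$ is exactly $\tilde\eta(K;A)$.

*Step 2: two conditional expectations.* Let $\mathcal F$ be generated by the innovations and the $\tau_{t_i}$ just constructed. Given $\mathcal F$, the points outside $A$ form a unit-rate Poisson process there. For $D_\theta=\{(x,z):z\le\theta nf(x)\}$ it follows that

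$$\tilde\eta(K;A\cap D_\theta)=\mathrm E[\tilde\eta(K;D_\theta)\mid\mathcal F].\tag{18}$$

Next, adding a point $y$ to $\eta$ does not affect the construction until the rising graph reaches $y$. So, with the auxiliary variables fixed, $y\in A(\eta+\delta_y)$ if and only if $y\in A(\eta)$. Mecke's formula (Last and Penrose 2017, Theorem 4.1) states that

$$\mathrm E\sum_{y\in\eta}\Phi(y,\eta)=\int\mathrm E\Phi(y,\eta+\delta_y)\,\mathrm dy$$

for non-negative measurable $\Phi$, and hence for integrable $\Phi$. Apply it to $K(x)\mathbf 1(y\in A\setminus D_\theta)$, where $y=(x,z)$, multiplied by a bounded function of $\eta|_{D_\theta}$. This is legitimate because $\mathrm E\int_A|K|=NP|K|<\infty$. We obtain

$$\mathrm E\big[\tilde\eta(K;A\setminus D_\theta)\,\big|\,\eta|_{D_\theta}\big]=0.\tag{19}$$

*Step 3: upper bound.* Take $D=D_{3/2}$. By (18) and Jensen's inequality,

$$\|\tilde\eta(\cdot\,;A\cap D)\|_{\mathcal G,q}\le\|\tilde\eta(\cdot\,;D)\|_{\mathcal G,q}.$$

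On $A\setminus D$ use (17). The function defining $A$ is distributed as a part of the sum $\Lambda_n$, so $\|\int_{A\setminus D}\bar K\|_q\le\|\Omega_n\|_q$. The variable $\tilde\eta(\bar K;A\setminus D)$ has mean zero by (19). Its $L^2$ norm is $O(\sqrt n)$, because this holds for the martingale $\tilde\eta(\bar K;A)$ and, by (18), for $\tilde\eta(\bar K;A\cap D)$. Take expectations in (17) if $q=1$, and $L^2$ norms if $q=2$. Summing over the residue classes gives

$$\|M_n\|_{\mathcal G,q}\le\nu\|\tilde\eta(\cdot\,;D_{3/2})\|_{\mathcal G,q}+CB_{n,q}.\tag{20}$$

*Step 4: lower bound.* Let $\nu=1$ and $D=D_{1/2}$. By (19), $\tilde\eta(K;D)$ is the conditional expectation, given $\eta|_D$, of

$$\tilde\eta(K;A\cup D)=M_n(K)+\tilde\eta(K;D\setminus A).$$

Given $\mathcal F$, the variable $\tilde\eta(\bar K;D\setminus A)$ is centred with variance at most $nP\bar K^2$. Also $\int_{D\setminus A}\bar K\le\Omega_n$. Jensen's inequality and (17) yield

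$$\|\tilde\eta(\cdot\,;D_{1/2})\|_{\mathcal G,q}\le\|M_n\|_{\mathcal G,q}+CB_{n,q}.\tag{21}$$

*Step 5: fixed sample size.* As a process in $K$, $\tilde\eta(K;D_\theta)$ has the law of $S_{N'}^\circ(K)+(N'-\theta n)PK$, where $N'$ is Poisson with mean $\theta n$ and independent of the $Z_i$. The second term contributes at most $CB_{n,q}$.

The sequence $e(k)=\|S_k^\circ\|_{\mathcal G,q}$ is non-decreasing and subadditive. Hence $e(N')\le(1+N'/n)e(n)$, and (20) gives (15). For $\theta=\frac12$, the Paley–Zygmund inequality gives $\Pr(N'\ge n/4)\ge1/12$. On this event $e(n)\le4e(N')$, so (21) gives (16). □

The next two lemmas provide finite-dimensional convergence. The method of the first is that of Nourdin *et al.* (2010).

A homogeneous form of degree $j$ is given by a kernel $h\in\ell^2((\mathbb Z\times\{1,\dots,d\})^j)$ which vanishes when two sites coincide. For $j\ge2$, let $|h|_\circ$ be the largest operator norm of the matrices obtained by splitting the arguments into two non-empty groups. For $j=1$, let $|h|_\circ=\sup|h|$.

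**Lemma 7.** (i) *Let $Q_n$ be forms of bounded degree in a fixed sequence $\zeta$, whose kernels satisfy $|h|_{\ell^2}=O(1)$ and $|h|_\circ\to0$. If $\mathrm EQ_n^2\to\sigma^2$, then $Q_n\Rightarrow N(0,\sigma^2)$.*

(ii) *Let $j\ge2$, and suppose that $L(n)=\sum_{|k|\le n}|r(k)|^j$ is slowly varying, as it is when bounded. Then the kernel of $T_{n,j}$ satisfies $|h|_\circ^2=o(nL(n))$.*

**Proof.** (i) Symmetrization increases neither norm. The norm of a row is at most the operator norm, so $\iota(Q_n)\to0$. By Lemma 3 with $l=3$ we may take $\zeta$ Gaussian. The homogeneous parts are then multiple Wiener integrals. Their non-trivial contractions have norm at most $|h|_\circ|h|_{\ell^2}\to0$.

Multiple integrals of distinct fixed orders, with convergent variances and vanishing non-trivial contractions, converge jointly to independent normal variables (Nualart and Peccati 2005; Peccati and Tudor 2005). Apply this along subsequences on which all the variances converge.

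(ii) Up to the factor $1/j!$, the kernel is $\sum_t\prod_ia_{t-k_i}$ with its diagonals deleted. Deleting one diagonal $\{k_i=k_{i'}\}$ removes rows, or columns, or a block-diagonal part of each matrix. It therefore at most doubles $|\cdot|_\circ$, and we may consider the full kernel.

Let $\mathbf R_l=(r(s-t)^l)_{s,t\le n}$. For a split into $l$ and $j-l$ arguments, the squared operator norm is the spectral radius of $\mathbf R_l\mathbf R_{j-l}$. This is at most the Hilbert–Schmidt norm of that product.

By Hölder's inequality, every entry $\sum_{u=1}^nr(s-u)^lr(u-t)^{j-l}$ has modulus at most $L(n)$. If $|s-t|>2\theta n$, then every $u$ is at distance more than $\theta n$ from $s$ or from $t$. The modulus is then at most

$$2[L(n)-L(\theta n)]^{1/j}L(n)^{1-1/j}=o(L(n)).$$

Since $\theta>0$ is arbitrary, the Hilbert–Schmidt norm is $o(nL(n))$. □

**Lemma 8.** *Assume* (2), *and let $K$ be Borel and bounded by a multiple of $\langle x\rangle^b$. Then $\sigma^2(K)=\lim n^{-1}\|S_n(K;p)\|^2$ exists, and $n^{-1/2}S_n(K;p)\Rightarrow N(0,\sigma^2(K))$.*

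**Proof.** Both conclusions are preserved under $L^2$ approximation of $n^{-1/2}S_n(K;p)$ that is uniform in $n$. Since $\Delta=O(n)$, (14) allows us to assume $K\in C_c^\infty$. Write $\alpha_j=K_\infty^{(j)}(0)=\mathrm EK^{(j)}(X_0)$. For $N>p$,

$$S_n(K;p)=\sum_t\sum_{1\le|J|\le N}\big[\pi_JK(X_t)-\alpha_{|J|}a_{t,J}\varepsilon_J\big]+\sum_{j=p+1}^N\alpha_jT_{n,j}+\sum_{j>N}\pi_j\sum_tK(X_t).$$

By (10) with $G=K$, $c=a$ and $j=p+1$, the last term has squared norm at most $Cn/N$. Fix a large $N$ and discard it.

In the first term discard the sets with $t-\min J\ge L$. By (7) and (9), the squared error is at most $C_Nn\sum_{i\ge L}a_i^2$. What remains of that term is $\sum_t\Phi(\varepsilon_t,\dots,\varepsilon_{t-L+1})$ for a centred $\Phi\in L^2$.

Orthonormalize $1$, $x$ and a dense sequence of bounded functions in $L^2$ of the law of $\varepsilon_0$. This gives a basis $1,e_1(x)=x,e_2,\dots$ with elements in $L^4$. Replace $\Phi$ by a finite partial sum $\Phi'$ of its expansion in the product basis. The squared error is at most $2Ln\|\Phi-\Phi'\|^2$.

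We are left with the partial sums of

$$\Phi'(\varepsilon_t,\dots,\varepsilon_{t-L+1})+\sum_{j=p+1}^N\alpha_jU_{t,j},$$

which are forms in $\zeta_k=(e_1(\varepsilon_k),\dots,e_d(\varepsilon_k))$ for some $d$. This stationary sequence has absolutely summable covariances, by (2), (8) and the fact that $\sum_{t\in\mathbb Z}|a_{t,J}|<\infty$ for $|J|\ge p+1$. So the normalized variances converge.

Each monomial of $\Phi'$, summed over $t$, has a kernel with $|h|_{\ell^2}=\sqrt n$ and $|h|_\circ=1$. The kernels of the $T_{n,j}$ have $|h|_{\ell^2}=O(\sqrt n)$ by (8). They have $|h|_\circ=o(\sqrt n)$ by Lemma 7(ii), or by $\sum|a_i|<\infty$ if $j=1$. Lemma 7(i) completes the proof. □

**Lemma 9.** *Fix a non-zero $\chi\in C_c^\infty$ with $0\le\chi\le1$, and a compact interval $E$ of positive length on which $f>0$. Put $K_{y,h}=\chi((\cdot-y)/h)$. There are $c,C,h_0>0$ such that, for all $n$ and $0<h\le h_0$,*

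$$\Big(\int_E\|S_n(K_{y,h};p)\|^2\mathrm dy\Big)^{1/2}\ge c\sqrt{nh}-Ch\Delta^{1/2}.$$

**Proof.** Let $K=K_{y,h}$ and $d_t=K(X_t)-\tau_t\int Kg_t$. We have $K\ge0$, $PK\le Ch$ and $0\le\int Kg_t\le Ch$. Hence

$$\mathrm Ed_sd_t\ge\mathbf 1(s=t)PK^2-Ch^2.$$

The left-hand side vanishes if $|s-t|\ge\nu$. For $y\in E$ and small $h$ we have $PK^2\ge ch$, and so $\|M_n(K)\|^2\ge c'nh$.

By Young's convolution inequality and Lemma 4, $\int\|\int K_{y,h}R_n\|^2\mathrm dy\le Ch^2\Delta$. Now use (13). □

We can now prove the results of Sections 2 and 3.

**Proof of Theorem 1.** Parts (i) and (ii) are (15) and (16) with $q=2$, since $B_{n,2}\le C\Delta^{1/2}$ by Lemma 5.

For (iii) put $\mathcal E_n=\|S_n(\cdot\,;p)\|_{\mathcal K,2}$. For $K\in C_c^\infty$ we have $\|S_n(K;p)\|\le C_K\mathcal E_n$, with the same $C_K$ for all translates of $K$. In the first case this follows from

$$S_n(K;p)=-\int K'(y)S_n(\mathbf 1_{(-\infty,y]};p)\,\mathrm dy,$$

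which holds by (5) and Fubini's theorem. In the second case a fixed multiple of $K-K(0)$ lies in $\mathcal K$, and $S_n(1;p)=0$.

Let $j\in\{p+1,p+2\}$. As $f$ is not a polynomial, there is a $K\in C_c^\infty$ with $K_\infty^{(j)}(0)\ne0$. By (7)–(9),

$$\|S_n(K;p)\|\ge\Big\|\pi_j\sum_tK(X_t)\Big\|\ge cV_{n,j}^{1/2}-C\sqrt n.$$

Hence $\Delta^{1/2}\le C(\mathcal E_n+\sqrt n)$. Lemma 9 gives $\sqrt n\le C_h\mathcal E_n+C\sqrt h\,\Delta^{1/2}$. Substitute this and fix $h$ small enough to absorb the last term. □

**Proof of Theorem 2.** Let $\mathcal G_\theta=\{K-K':K,K'\in\mathcal K,\ P(K-K')^2<\theta^2\}$. Splitting the integral at $f=\theta$, with $w$ as in the proof of Lemma 5, gives

$$\sup_{K\in\mathcal G_\theta}|K|_*^2\le\theta^2+\theta+4w(\theta)^2\to0\qquad(\theta\downarrow0).\tag{22}$$

Since $\sup_{\mathcal K}|PK|<\infty$, the class is $P$-Donsker if and only if it is totally bounded in $L^2(P)$ and

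$$\lim_{\theta\downarrow0}\limsup_{n\to\infty}n^{-1/2}\|S_n^\circ\|_{\mathcal G_\theta,1}=0;\tag{23}$$

see van der Vaart and Wellner (1996, Lemma 2.3.11). We also use the Efron–Stein bound $\operatorname{var}|S_n^\circ|_{\mathcal K}\le CnP\bar K^2$, which gives

$$\|S_n^\circ\|_{\mathcal K,2}\le\|S_n^\circ\|_{\mathcal K,1}+C\sqrt n.\tag{24}$$

(i) Here $\Delta=O(n)$. By (15) with $q=1$, (22), (23) and Lemma 5,

$$\lim_{\theta\downarrow0}\limsup_{n\to\infty}n^{-1/2}\|S_n(\cdot\,;p)\|_{\mathcal G_\theta,1}=0.\tag{25}$$

Lemma 8 and linearity in $K$ give convergence of the finite-dimensional distributions and of the covariances. Together with total boundedness and (25), this proves (3).

(ii) Take $\nu=1$ and put $\xi_n=n^{-1/2}|S_n(\cdot\,;p)|_{\mathcal K}$. Theorem 1(i), then (24), then (16) with $q=1$ show that, for every $L>0$,

$$\|\xi_n\|\le C(1+\mathrm E\xi_n)\le C\big(1+L+\|\xi_n\|\Pr(\xi_n>L)^{1/2}\big).$$

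The $\xi_n$ are square integrable and bounded in probability. Choosing $L$ large gives $\sup_n\|\xi_n\|<\infty$.

By Lemma 8 the limit process is Gaussian. Weak convergence to a tight Gaussian limit implies asymptotic equicontinuity in probability for its standard deviation semimetric (van der Vaart and Wellner 1996, Example 1.5.10). By (14), this semimetric is at most $C|K-K'|_*$. Hence (22) and the uniform integrability of $\xi_n$ yield (25). Then (16) yields (23).

Finally, (16) gives $\|S_n^\circ\|_{\mathcal K,1}=O(\sqrt n)$. By the multivariate central limit theorem, the expected maximum of the $P$-Brownian bridge is bounded uniformly over finite subsets of $\mathcal K$. Sudakov's minoration and $\sup_{\mathcal K}|PK|<\infty$ show that $\mathcal K$ is totally bounded in $L^2(P)$.

(iii) Suppose that $j=p+1$ is even and $\sum r(k)^j=\infty$. Then $V_{n,j}/n\to\infty$. Since $r(k)\to0$, we also have $\Delta_{n,j}=o(V_{n,j})$. In the identity

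$$S_n(K;p)=K_\infty^{(j)}(0)T_{n,j}+S_n(K;j),\tag{26}$$

the last term is $o_P(V_{n,j}^{1/2})$ by (14). By (8), Lemma 3 and the Paley–Zygmund inequality, $\Pr(|T_{n,j}|\ge cV_{n,j}^{1/2})\ge c$ for some $c>0$ and all large $n$. So $S_n(K;p)$ is not $O_P(\sqrt n)$. □

For the corollaries, note that total boundedness, (23) and (24) give

$$\mathrm E|S_n^\circ|_{\mathcal K}^2=O(n)\tag{27}$$

for every $P$-Donsker class satisfying Assumption 2.

**Proof of Corollary 1.** The third supremum corresponds to the functions $\langle y\rangle^{\gamma/2}\mathbf 1(x\le y)$, $y\le0$, and $\langle y\rangle^{\gamma/2}\mathbf 1(x>y)$, $y>0$. All three classes have envelope $\langle x\rangle^{(\gamma+1)/2}$. They are pointwise measurable, by local uniform approximation of the continuous pieces and one-sided approximation of the jump points.

They are also $P$-Donsker. For $\mathcal K(\gamma)$, integration by parts reduces this to the central limit theorem for the empirical distribution function in $L^2(\langle y\rangle^\gamma\mathrm dy)$, which holds because $\mathrm E|X_0|^{\gamma+1}<\infty$. The multiples of half-line indicators that are bounded by $2\langle x\rangle^{\gamma/2}$ form a Vapnik–Chervonenkis class with square integrable envelope, hence a Donsker class. Each member of $\mathcal K(\gamma;I)$ is the sum of at most $I$ such functions and a member of $\sqrt{I+1}\,\mathcal K(\gamma)$.

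The upper bounds now follow from Theorem 1(i) and (27). The lower bounds follow from Theorem 1(iii), since the weighted supremum dominates the unweighted one. □

**Proof of Corollary 2.** By regular variation, $r(k)\sim c_\beta k^{1-2\beta}\ell^2(k)$. In case (i) we have $p\ge1$ and (2) holds, so Theorem 2 applies.

In the other cases $V_{n,j}/n\to\infty$ and $\Delta_{n,j}=o(V_{n,j})$. By Theorem 1(i) and (27), the last term of (26) is $o_P(V_{n,j}^{1/2})$ uniformly over $\mathcal K$. By (5), the coefficients $K_\infty^{(j)}(0)$ are bounded. It remains to identify the limit of $T_{n,j}/\|T_{n,j}\|$.

In case (ii), $L_n$ is slowly varying and $V_{n,j}\sim2c_\beta^jnL_n$, by Karamata's theorem. Lemma 7 and (8) give a standard normal limit. In case (iii), the convergence $T_{n,j}/\|T_{n,j}\|\Rightarrow Z_{j,\beta}$ is the theorem of Surgailis (1982). □

**Proof of Corollary 3.** On $\mathcal K_p$ the centred sum equals $S_n(K;p-1)$. Convergence follows by restriction from Corollary 2(i) for $\mathcal K(\gamma;I)$.

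Let $\sigma^2$ be the quadratic form of Lemma 8 for the order $p-1$, considered on $C_c^\infty$. By (14), $\sigma^2(K)\le C\int K^2$. If it had finite rank, it would be a finite sum $\sum_i(\int Kv_i)^2$ with $v_i\in L^2(\mathbb R)$. Young's inequality would then give $\int_E\sigma^2(K_{y,h})\,\mathrm dy=O(h^2)$. But Lemma 9 and dominated convergence bound this integral below by $ch$ for small $h$.

So the rank is infinite. It stays infinite on the subspace of finite codimension defined by $K(0)=0$ and $K_\infty^{(i)}(0)=0$, $1\le i<p$. Every function in that subspace has a non-zero multiple in $\mathcal K_p$. □

**Proof of Theorem 3.** By (8), $T_{n,j}=o_P(n)$ for $j\ge1$. By (25), $S_n(\Psi_{\vartheta_n};p)=S_n(\Psi_{\vartheta_0};p)+o_P(\sqrt n)$. With (5) and Assumption 3, the estimating equation becomes

$$n\Sigma(\vartheta_n-\vartheta_0)+o_P(n|\vartheta_n-\vartheta_0|)+S_n(\Psi_{\vartheta_0};p)=o_P(\sqrt n).$$

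This first gives $\vartheta_n-\vartheta_0=O_P(n^{-1/2})$, and then the stated limit by (3). □
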